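# Polynomial Lower Bounds for Variance-Based Subset Selection in Nonlinear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Du, and Zhu (2021) select subsets in general contextual bandits by sampling two candidates from the posterior and pulling the arm that most reduces the variance of their difference. We show that on nonlinear problems this rule can need a power of $1/\delta$ samples to reach confidence $1-\delta$, while round-robin sampling needs $O(\ln(1/\delta))$. The failure occurs almost surely, with exact posteriors and correctly specified Gaussian noise.

For two target sets and any nondegenerate smooth model with $d$ parameters, all but $d$ arms receive $O(\ln t)$ of the first $t$ pulls. If no $d$ arms determine the answer, the posterior error therefore decays at most polynomially. We find the exact power for a class of scalar two-arm models, and for independent arms with rank-weighted targets on disjoint sets. In maximin selection with at least two arms per set, the decay is polynomial on almost every instance.

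## Introduction

The value of a subset is often a nonlinear function of what can be measured. An advertiser may judge a campaign by its worst customer segment, or observe a response that is not monotone in the unknown preference. Bayesian Re-sample Explore (BRE), due to Li, Du, and Zhu (2021), is designed to cover such problems.

Formally, each round of BRE draws two target sets from the posterior. Let $\kappa$ be the difference of their values. The variant for general problems, BRE-G, bounds the posterior probability of a wrong comparison by Chebyshev's inequality, and pulls the arm that minimizes the expected posterior variance of $\kappa$. Its authors prove a sample complexity bound for a different, ratio-based rule, and support BRE-G by experiments. A variance of order $1/t$ gives only an error bound of order $1/t$. We ask whether a better analysis could give the exponential rate that is usual in pure exploration.

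It could not. Take a uniform prior on $\theta\in[-2,2]$ and two arms with means $\theta^2$ and $\theta$. Let $\kappa=\theta$, so that the task is to find the sign of $\theta$. For $1/2<\theta^*<2$, the first arm is locally more informative but says nothing about the sign. BRE-G pulls the second arm just often enough to hold the posterior mass near $-\theta^*$ at $t^{-1+o(1)}$. Chebyshev's inequality is thus tight in the exponent along the algorithm's own trajectory, and the Monte Carlo stopping rule of BRE waits for $\delta^{-2+o(1)}$ samples.

We prove that this behavior is widespread:

- Theorem 1 gives a polynomial lower bound for nondegenerate smooth models with two target sets, in any dimension, when no $d$ arms determine the answer.
- Theorem 2 gives the exact exponent for scalar two-arm models like the one above.
- Theorem 3 gives the exact exponent for independent Gaussian arms and any number of disjoint target sets valued by a minimum, a median, a tail average, or any other nonnegative weighting of ranks.

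As a complement, we show that one initial pull of each arm makes BRE-G consistent in identifiable models, for almost every parameter under the prior.

## Related Work

### Posterior Sampling for Pure Exploration

Top-two sampling has an exponential posterior rate for best-arm identification (Russo 2016; Shang et al. 2020). Li, Jamieson, and Jain (2023) obtain the optimal rate for linear bandits, and Qin and You (2023) develop selection rules for more general queries. These methods do not minimize the variance of a nonlinear gap.

The closest negative result we know is due to Ryzhov (2016). Expected improvement gives suboptimal arms only logarithmically many pulls, because it balances a Gaussian tail against a polynomially small score. The same kind of balance drives our proofs. Qin, Klabjan, and Russo (2017) repair expected improvement with a top-two step. Here the top-two step is already present, and the loss occurs within the comparison of the two sets.

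### Variance Reduction and Optimal Design

Greedy variance reduction is standard in active learning (Cohn, Ghahramani, and Jordan 1996). Bect, Bachoc, and Ginsbourger (2019) prove consistency of such rules for Gaussian processes, and our consistency proof starts from their martingale idea.

In linear models, the optimal design for one contrast is given by Elfving (1952). Greedy construction of optimal designs goes back to Wynn (1970), and one step of our proof is an argument of that type. Liang and Mu (2020) show that linear greedy rules can settle on an inefficient set of signals.

For nonlinear estimation, Pronzato (2010) and Kujala (2015) prove asymptotic optimality of myopic designs. The former assumes that any $d$ design points identify the parameter. We study what happens to the probability of a wrong decision when $d+1$ are needed. We know of no earlier rates for BRE-G on nonlinear problems.

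## Problem Formulation

There are $N$ arms and an unknown parameter $\theta^*\in\mathbb R^d$. Pulling arm $k$ returns $f_k(\theta^*)$ plus independent $\mathcal N(0,1)$ noise, where the known function $f_k$ incorporates the context of the arm. The target sets are $Z_1,\dots,Z_M$, with values $g_i(\theta)=g(Z_i,\theta)$.

Fix a tolerance $\varepsilon\ge0$. A set is $\varepsilon$-optimal if no other set exceeds its value by more than $\varepsilon$. We assume that no set is $\varepsilon$-optimal with prior probability one. In the lower bounds, $\theta^*$ is fixed and
$$g_1(\theta^*)>g_j(\theta^*)+\varepsilon\qquad\text{for all }j\ge2.$$

## Bayesian Framework

After $t$ pulls, let $n_k$ be the count of arm $k$ and $P_t$ the posterior. The *posterior error* is
$$e_t=1-\max_iP_t(Z_i\text{ is }\varepsilon\text{-optimal}).$$

**Action set selection rule.** Draw a parameter from $P_t$, and let $Z_i$ be its optimal set. Draw again until the optimal set $Z_j$ of the new draw beats $Z_i$ by more than $\varepsilon$. With $\kappa=g_i-g_j$, pull an arm maximizing the score
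$$V_k=\operatorname{Var}_t\big(\mathbb E_t[\kappa\mid\bar r_k]\big).\tag{1}$$
Here $\bar r_k$ is the average of $b$ hypothetical new rewards from arm $k$.

For $b=1$, the law of total variance makes this Eq. (7) of Li, Du, and Zhu. Their other general criterion, Eq. (6), has the same value for every arm by the tower property, so we do not consider it. Our lower bounds allow any fixed look-ahead $b\ge1$ and any fixed finite list of initial pulls.

**Stopping rules.** The exact rule stops at the first time $\tau_\delta$ with $e_t<\delta$. The Monte Carlo rule stops at the first round $\tau_\delta^{\rm MC}$ in which $c$ draws produce no second set. We use their choice of $c$ with the risk split equally, $c=\lceil2\ln(2/\delta)/\delta^2\rceil$. All stopping times are defined on one run that continues forever.

## Lower Bounds for BRE-G

### Nonlinear Rewards

Let $M=2$ and $\kappa=g_1-g_2$. The prior has a positive Lipschitz density on a compact box $\Theta\subset\mathbb R^d$ with $\theta^*$ in its interior. The functions $f_k$ and $\kappa$ are $C^2$, and $N>d$. Put $s_k=\nabla f_k(\theta^*)$ and $\xi=\nabla\kappa(\theta^*)$.

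**Definition 1.** An *alias* of a set of arms is a point $y\in\Theta\setminus\{\theta^*\}$ with $f_k(y)=f_k(\theta^*)$ for every arm $k$ in the set. It is *wrong* if $\kappa(y)<-\varepsilon$.

**Assumption 1 (nondegeneracy).**

1. Any $d$ of the vectors $\xi,s_1,\dots,s_N$ are linearly independent.
2. No set of $d+1$ arms has an alias.
3. The program $\rho=\min\{\|a\|_1:\sum_ka_ks_k=\xi\}$ has a solution $a$ with support $S$ of size $d$. It has a dual solution $z$ with $s_k^\top z=\operatorname{sign}(a_k)$ on $S$ and $|s_k^\top z|<1$ off $S$.
4. The set $Y$ of aliases of $S$ is finite and interior to $\Theta$. At each $y\in Y$, the gradients $\nabla f_k(y)$, $k\in S$, are independent and $\kappa(y)\ne\kappa(\theta^*)$. Some $f_l$ is injective on $Y\cup\{\theta^*\}$.

Write $n_{(1)}\ge\dots\ge n_{(N)}$ for the ordered counts.

**Theorem 1.** *Under Assumption 1, there is a constant $C$, depending on the instance, such that almost surely $n_{(d+1)}\le C\ln t$ for all large $t$. If every set of $d$ arms has a wrong alias, $C$ can be chosen so that also $e_t\ge t^{-C}$ for all large $t$.*

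Locally, $d$ arms estimate $\kappa$ optimally, and their scores have order $t^{-2}$. An alias of posterior mass $q$ offers the other arms a score of order $q^2$. The rule therefore stops working against the alias once $q$ is about $1/t$. In the scalar case this determines the exponent.

**Theorem 2.** *Let Assumption 1 hold with $d=1$, $N=2$ and $S=\{1\}$. Suppose that arm 2 has no alias, arm 1 has a wrong alias, and $\kappa\ne-\varepsilon$ on $Y$. Put $D(y)=|f_2(y)-f_2(\theta^*)|$ and $D_0=\min_YD$. Then, almost surely,*
$$n_2\sim\frac{2\ln t}{D_0^2},\qquad e_t=t^{-\alpha+o(1)},\qquad \alpha=\min_{y\in Y\text{ wrong}}\frac{D(y)^2}{D_0^2}.$$

### Nonlinear Targets

The failure does not require a multimodal posterior.

**Assumption 2.** We have $d=N$, $f_k(\theta)=\theta_k$, and prior $\mathcal N(0,I)$. The coordinates of $\theta^*$ are distinct. The target sets partition $[N]$, and
$$g_i(\theta)=\sum_rw_{ir}\,\theta_{i,(r)},\qquad w_{ir}\ge0,\quad\sum_rw_{ir}=1,$$
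where $\theta_{i,(r)}$ is the $r$th smallest coordinate in $Z_i$.

Call an arm *active* if its rank within its set under $\theta^*$ has positive weight, and *flat* otherwise. For a flat arm $k$, let $d_k$ be the distance from $\theta_k^*$ to the nearest active mean in its set. With $B_j=\{\theta:g_j(\theta)\ge g_1(\theta)+\varepsilon\}$, define
$$\alpha=\inf\Big\{\sum_{k\text{ flat}}\frac{(\theta_k-\theta_k^*)^2}{d_k^2}\ :\ \theta\in\bigcup_{j\ge2}B_j,\ \ \theta_k=\theta_k^*\text{ for all active }k\Big\}.\tag{2}$$

**Theorem 3.** *Under Assumption 2, $\alpha\in(1,\infty]$. If $\alpha<\infty$, then $e_t=t^{-\alpha+o(1)}$ almost surely. If $\alpha=\infty$, then $e_t$ decays exponentially almost surely.*

In this class, BRE-G is polynomially slow exactly when the flat arms alone can overturn the answer.

### Sample Complexity for BRE-G

**Corollary 4.** *In the setting of Theorem 2, or of Theorem 3 with $\alpha<\infty$, almost surely as $\delta\to0$,*
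$$\tau_\delta=\delta^{-1/\alpha+o(1)},\qquad \tau_\delta^{\rm MC}=\delta^{-2/\alpha+o(1)}.$$
*In the setting of Theorem 1, if every set of $d$ arms has a wrong alias, these hold as lower bounds with $C$ in place of $\alpha$. In all three settings, round-robin sampling stops after $O(\ln(1/\delta))$ pulls under either rule, almost surely.*

### A Guarantee for General Problems

**Proposition 5.** *Let $b=1$ and $\varepsilon=0$, and take any prior. Suppose that all $f_k$ and $g_i$ are square integrable, each $g_i$ is a function of $(f_1,\dots,f_N)$, and the optimal set is almost surely unique. If every arm is pulled once initially, then for prior-almost every $\theta^*$ the posterior probability of the optimal set tends to one almost surely.*

The initial pulls matter. With $f_k=\theta_k$, a standard normal prior and $\kappa=\theta_1\theta_2+\theta_3$, arms 1 and 2 would otherwise have score zero forever.

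All proofs are in the Appendix.

## Examples

**Maximin selection.** In Assumption 2, let $g_i(\theta)=\min_{k\in Z_i}\theta_k$. This is the problem of Garivier, Kaufmann, and Koolen (2016). Suppose $|Z_1|\ge2$. Let $R$ be the range of the means in $Z_1$, and $\Delta$ the gap between the two best sets.

With the active arms fixed, no rival set can gain value. The cheapest point in (2) lowers the largest mean of $Z_1$, so
$$\alpha=\Big(1+\frac{\Delta+\varepsilon}{R}\Big)^2.$$
For $\varepsilon=0$, sets $\{1,2\},\{3\}$ and means $(1,0.1,0)$, BRE-G uses $\delta^{-1.62+o(1)}$ samples with its Monte Carlo stopping rule.

**Quadratic rewards.** For any $N>d$, let $f_k(\theta)=(x^{k\top}\theta+\beta_k)^2$ and $\kappa(\theta)=\xi^\top\theta$, on a sufficiently large box. For generic data, any $d$ arms have $2^d-1$ aliases, obtained by flipping signs of their affine forms.

These aliases and the candidate dual vectors depend only on those $d$ arms and $\theta^*$. Hence Assumption 1 holds for generic contexts, offsets and $\xi$. If the offsets are small, flipping all signs gives an alias near $-\theta^*$, which is wrong. Theorem 1 then gives a polynomial lower bound, however many arms are available.

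### Discussion

The example in the Introduction has $\alpha=1$ for all $1/2<\theta^*<2$. By symmetry, the failure occupies three quarters of the prior. In maximin selection with $\varepsilon=0$ and at least two arms per set, it has prior probability one.

The results are asymptotic for a fixed instance, and Theorem 1 does not identify the exponent. We make no claim about the ratio-based rule BRE-R or the approximation BRE-A. In particular, the theorem of Li, Du, and Zhu on BRE-R is not contradicted.

## Conclusion

BRE-G is consistent in identifiable models after one initial pull of each arm, but no bound logarithmic in $1/\delta$ can hold for it on general nonlinear problems. A rule with such a bound must keep sampling arms that exclude distant alternatives, even when those arms barely reduce the variance of the gap.

## References

Bect, J.; Bachoc, F.; and Ginsbourger, D. 2019. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25.

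Cohn, D. A.; Ghahramani, Z.; and Jordan, M. I. 1996. Active learning with statistical models. *Journal of Artificial Intelligence Research* 4.

Elfving, G. 1952. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* 23.

Garivier, A.; Kaufmann, E.; and Koolen, W. M. 2016. Maximin action identification: A new bandit framework for games. In *COLT*.

Kujala, J. V. 2015. Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. arXiv:1506.05483.

Li, J.; Du, C.; and Zhu, J. 2021. A Bayesian approach for subset selection in contextual bandits. In *AAAI*.

Li, Z.; Jamieson, K.; and Jain, L. 2023. Optimal exploration is no harder than Thompson sampling. arXiv:2310.06069.

Liang, A.; and Mu, X. 2020. Complementary information and learning traps. *Quarterly Journal of Economics* 135.

Nelson, E. 1973. The free Markoff field. *Journal of Functional Analysis* 12.

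Pronzato, L. 2010. One-step ahead adaptive D-optimal design on a finite design space is asymptotically optimal. *Metrika* 71.

Qin, C.; Klabjan, D.; and Russo, D. 2017. Improving the expected improvement algorithm. In *NeurIPS*.

Qin, C.; and You, W. 2023. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319.

Russo, D. 2016. Simple Bayesian algorithms for best arm identification. In *COLT*.

Ryzhov, I. O. 2016. On the convergence rates of expected improvement methods. *Operations Research* 64.

Shang, X.; de Heide, R.; Kaufmann, E.; Ménard, P.; and Valko, M. 2020. Fixed-confidence guarantees for Bayesian best-arm identification. In *AISTATS*.

Wynn, H. P. 1970. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics* 41.

## Appendix

Generate the rewards of each arm in advance, and let $W_k$ be the sum of its first $n_k$ noise terms. By the law of the iterated logarithm, almost surely
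$$|W_k|\le\omega\sqrt{n_k}\quad\text{for all }k,\qquad 1\le\omega=O(\sqrt{\ln\ln t}).\tag{3}$$
We work on this event and take $t$ large. Unmarked moments are taken under $P_t$. *Negligible* means smaller than every negative power of $t$.

### A. Bounds on the Score

**Lemma 6.** *Put $\bar\kappa=\kappa-\mathbb E\kappa$ and $F=\sqrt b\,(f_k-\mathbb Ef_k)$. Whenever $\psi(\bar r_k)$ has finite positive variance,*
$$V_k\ge\frac{\operatorname{Cov}(\kappa,\psi(\bar r_k))^2}{\operatorname{Var}\psi(\bar r_k)};\qquad\text{in particular}\quad V_k\ge\frac{(\mathbb E\bar\kappa F)^2}{1+\mathbb EF^2}.\tag{4}$$
*If $\kappa$ and $f_k$ are bounded, then*
$$V_k\le e^{\mathbb EF^2/2}\sum_{j\ge1}\frac{(\mathbb E\bar\kappa F^j)^2}{j!}.\tag{5}$$

*Proof.* Inequality (4) is Cauchy–Schwarz.

After centering and scaling, the observation is $F$ plus standard normal noise. Let $\varphi$ be the standard normal density. By Jensen's inequality, the predictive density satisfies
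$$\varphi(r)\,\mathbb Ee^{rF-F^2/2}\ge\varphi(r)e^{-\mathbb EF^2/2}.$$
Bayes' formula then gives
$$V_k\le e^{\mathbb EF^2/2}\int\varphi(r)\big(\mathbb E\bar\kappa e^{rF-F^2/2}\big)^2dr=e^{\mathbb EF^2/2}\,\mathbb E[\bar\kappa\bar\kappa'e^{FF'}],$$
where primes denote an independent copy. Expanding the exponential proves (5). ∎

### B. Proofs of Theorems 1 and 2

**Step 1: the posterior density.** Let $u_k=f_k-f_k(\theta^*)$. Up to a constant, the log-likelihood is
$$\ell(\theta)=\sum_k\big(W_ku_k-\tfrac12n_ku_k^2\big)\le N\omega^2-\tfrac14\sum_kn_ku_k^2.$$
Within distance $t^{-1/2}$ of $\theta^*$ we have $\ell\ge-O(\omega)$. The normalizing constant is therefore at least $t^{-d/2-o(1)}$, and the posterior density satisfies
$$p_t(\theta)\le t^{d/2+o(1)}\exp\Big(-\tfrac14\sum_kn_ku_k(\theta)^2\Big).\tag{6}$$

Fix a small open ball $U$ around $\theta^*$ on whose closure any $d$ of the $u_k$ form a coordinate system. Put $q=P_t(\Theta\setminus U)$. By Assumption 1(2), compactness and (6), there is a deterministic $C_0\ge1$ such that
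$$n_{(d+1)}\ge C_0\ln t\quad\Longrightarrow\quad q\le t^{-2}.\tag{7}$$

**Step 2: the scores.** Let $J=\sum_kn_ks_ks_k^\top$, $m=n_{(d)}$ and $h=m^{-1/2}\ln m$. Note that $\|J^{-1}\|=O(1/m)$. We claim that if $m\ge\ln t$ and $q\le h$, then
$$\sqrt{V_k/b}=|\xi^\top J^{-1}s_k|+o(1/m)+O(q).\tag{8}$$

On $U$, take as coordinates $v$ the functions $u_k$ of the $d$ most pulled arms. Replace every $u_k$ in $\ell$ by its linear part in $v$. This changes only arms with $n_k\le m$. It yields a Gaussian law $G$ with precision at least $mI$ and mean $O(\omega/\sqrt m)$, where now $\omega^2=O(\ln m)$.

On $U$, the log-ratio of the posterior density to that of $G$ is a constant plus
$$O\big(|v|+\omega\sqrt m\,|v|^2+m|v|^3\big).$$
This remainder is at most $m^{-1/2+o(1)}$ for $|v|\le h$. If $U$ is small enough, it is at most $1+m|v|^2/16$ throughout $U$. Moreover,
$$G(|v|>h)\le e^{-\Omega(\ln^2m)},\qquad \mathbb E_Ge^{m|v|^2/8}\le m^{O(1)}.$$
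By Cauchy–Schwarz, the posterior conditioned on $U$ puts mass $O(m^{-2})$ on $\{|v|>h\}$. On $\{|v|\le h\}$ its density is that of $G$ times $1+O(m^{-1/2+o(1)})$.

Under $G$, the linear parts of $\kappa$ and $f_k$ have covariance $\xi^\top J^{-1}s_k$. Taylor expansion gives, for a constant $K$,
$$\operatorname{Cov}(\kappa,f_k)=\xi^\top J^{-1}s_k+O(m^{-3/2+o(1)}+q),\qquad|\mathbb E\bar\kappa F^j|\le K^j(h^3+q)\quad(j\ge2).$$
Also $\mathbb EF^2=o(1)$. Lemma 6 now proves (8).

**Step 3: productive rounds.** Let $\phi=\xi^\top J^{-1}\xi$. Since $\xi=\sum_{k\in S}a_ks_k$,
$$\max_{k\in S}|\xi^\top J^{-1}s_k|\ge\phi/\rho.\tag{9}$$
By Assumption 1(1), some $z'$ orthogonal to the gradients of the $d-1$ most pulled arms has $\xi^\top z'=1$. Thus $1/\phi\le z'^\top Jz'=O(m)$.

Call a round *productive* if $m\ge\ln t$ and (8) holds with total error $o(1/m)$ for the pulled arm and for all arms in $S$. By (9), the pulled arm then has $|\xi^\top J^{-1}s_k|\ge(1-o(1))\phi/\rho$. By the Sherman–Morrison formula, a productive round increases $1/\phi$ by at least $(1-o(1))/\rho^2$. No round decreases $1/\phi$. By (7) and (8), every round with $n_{(d+1)}\ge C_0\ln t$ is productive.

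For a probability vector $w$, put $J(w)=\sum_kw_ks_ks_k^\top$ and
$$\Phi(w)=\inf\{z'^\top J(w)z':\xi^\top z'=1\}.$$
This function is upper semicontinuous, and $\Phi(n/t)=1/(t\phi)$. Taking $z'=z/\rho$ shows that $\Phi(w)\le\rho^{-2}$, strictly unless $w$ is supported on $S$. On that support $1/\Phi(w)=\sum_{k\in S}a_k^2/w_k$. Hence the unique maximizer is $w^*=|a|/\rho$, and $J(w^*)^{-1}\xi=\rho z$.

Call a round *aligned* if $n/t$ lies in a fixed small neighborhood of $w^*$. Choose the neighborhood so that, in aligned rounds, $S$ consists of the $d$ most pulled arms, $m=\Omega(t)$, and
$$\min_{k\in S}|\xi^\top J^{-1}s_k|-\max_{k\notin S}|\xi^\top J^{-1}s_k|=\Omega(1/t).\tag{10}$$
By compactness, there is $\gamma>0$ such that $\rho^2/\phi\ge(1-\gamma)t$ implies alignment.

**Step 4: aligned rounds.** The common zeros of $(u_k)_{k\in S}$ are nondegenerate. By (6), the mass outside the balls of radius $h$ around $Y\cup\{\theta^*\}$ is negligible. The normalizing constant is then $t^{-d/2+o(1)}$.

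On each ball, the terms of $\ell$ from $S$ are at most $O(\omega^2)$. Within $t^{-1/2}$ of its center they are at least $-O(\omega)$. So the ball around $\theta^*$ has mass $t^{-o(1)}$, and the mass $q_y$ of the ball around $y\in Y$ satisfies
$$\ln q_y=-\frac{1+o(1)}2\sum_{k\notin S}n_ku_k(y)^2+o(\ln t).\tag{11}$$
Here $u_k(y)\ne0$ for every $k\notin S$, by Assumption 1(2).

For each fixed $\eta>0$, late aligned rounds obey two rules:

- **(a)** If $q\le t^{-1-\eta}$, an arm in $S$ is pulled.
- **(b)** If $q\ge t^{-1+\eta}$, an arm outside $S$ is pulled.

Rule (a) follows from (8) and (10).

For (b), Assumption 1(4) gives $\operatorname{Var}\kappa\ge t^{-o(1)}q\gg h^2$. For $k\in S$ we have $\operatorname{Var}f_k=O(h^2)$. Then (5), Cauchy–Schwarz and boundedness give $V_k=O(h^2)\operatorname{Var}\kappa$.

Next take the arm $l$ of Assumption 1(4), and a polynomial $\Psi$ with $\Psi(f_l)=\kappa$ on $Y\cup\{\theta^*\}$. Gaussian convolution is invertible on polynomials, so some polynomial $\psi$ has $\mathbb E[\psi(\bar r_l)\mid\theta]=\Psi(f_l(\theta))$. Since $\operatorname{Var}(\Psi(f_l)-\kappa)=O(h^2)$,
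$$\operatorname{Cov}(\kappa,\psi(\bar r_l))=(1+o(1))\operatorname{Var}\kappa.$$
The variance of $\psi(\bar r_l)$ is bounded, so (4) gives $V_l=\Omega((\operatorname{Var}\kappa)^2)$. This exceeds every score in $S$, proving (b).

There are two consequences. First, by (a) and (11), an arm outside $S$ is pulled only while its count is at most $C_1\ln t$, for a deterministic $C_1$.

Second, every aligned round that pulls an arm in $S$ is productive. Indeed, (b) gives $q<t^{-2/3}$. For $k\in S$ we have $u_k=O(h)$ outside a negligible set, so the terms $O(q)$ in Step 2 improve to $O(qh)=o(1/t)$.

**Step 5: proof of Theorem 1.** If $n_{(d+1)}<2C_0\ln t$ for all large $t$, the bound on the counts holds. Otherwise choose a large $t_0$ at which this inequality fails. All rounds in $[t_0,t_0^2]$ are then productive.

Suppose $t\ge t_0^2$ and all rounds in $[t_0^2,t)$ are aligned. By Steps 3 and 4, at time $t$,
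$$\rho^2/\phi\ge(1-\gamma/2)\big(t-t_0-N(C_1\ln t+1)\big)\ge(1-\gamma)t.$$
So round $t$ is aligned too. By induction all later rounds are aligned, and each arm outside $S$ has at most $\max\{t_0^2,C_1\ln t+1\}$ pulls. This proves the bound on the counts.

Now let $y$ be a wrong alias of the $d$ most pulled arms, chosen from a fixed finite list. Within distance $t^{-1/2}$ of $y$, we have $\kappa<-\varepsilon$ and $\ell\ge-O(\ln t)$, with a deterministic constant. The normalizing constant is at most $t^{o(1)}$. Thus $P_t(\kappa<-\varepsilon)\ge t^{-C}$ for a suitable $C$. The same argument at $\theta^*$ gives $P_t(\kappa>\varepsilon)\ge t^{-C}$. Hence $e_t\ge t^{-C}$. ∎

**Step 6: proof of Theorem 2.** By Theorem 1, one fixed arm eventually has $t-O(\ln t)$ pulls. Suppose it is arm 2. That arm has no alias, so $q$ is negligible by (6). All late rounds are then productive, and hence eventually aligned, which is a contradiction.

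So it is arm 1, and all late rounds are aligned. By (11), (a) and (b), arm 2 is pulled whenever $n_2\le(2-3\eta)\ln t/D_0^2$, and never when $n_2\ge(2+3\eta)\ln t/D_0^2$. Since $\eta$ is arbitrary, $n_2\sim2\ln t/D_0^2$.

Up to a negligible term, $e_t$ is the sum of $q_y$ over the wrong aliases. Now (11) gives $e_t=t^{-\alpha+o(1)}$. ∎

### C. Proof of Theorem 3

If the sum in (2) is at most one, no flat arm passes strictly beyond an active mean in its set, so no $g_i$ changes. A finite infimum in (2) is attained. Hence $\alpha>1$.

The posterior coordinates are independent, $\theta_k\sim\mathcal N(\hat\theta_k,1/\nu_k)$ with $\nu_k=n_k+1$. Arms outside the two drawn sets have score zero. When $Z_i$ is drawn, the score of $k\in Z_i$ does not depend on the other set. Denote its square root by $v_k$. Let $q_k$ be the posterior probability that the rank of $k$ in $Z_i$ has positive weight.

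**Step 1: the scores.** With $\varrho^2=b/(\nu_k+b)$, there are positive constants $K_1,K_2$ such that
$$K_1\frac{q_k}{\nu_k}\le v_k\le K_2\frac{q_k^{1/(1+\varrho^2)}}{\nu_k}.\tag{12}$$

To see this, let $X$ be the standardized version of $\bar r_k$. Its correlation with $\theta_k$ is $\varrho$. The function $H(X)=\mathbb E[g_i\mid X]$ has derivative
$$H'(X)=\varrho\,\nu_k^{-1/2}\,\mathbb E[\partial_kg_i\mid X].$$
Here $\partial_kg_i$ is the weight of the rank of $k$, and $\varrho\nu_k^{-1/2}$ has order $1/\nu_k$.

Gaussian integration by parts and the Gaussian Poincaré inequality give $(\mathbb EH')^2\le\operatorname{Var}H\le\mathbb EH'^2$. The first inequality gives the lower bound in (12).

Nelson's (1973) inequality states that $\|\mathbb E[A(X')\mid X]\|_2\le\|A(X')\|_{1+\varrho^2}$ for jointly Gaussian standard normals with correlation $\varrho$. Apply it to $\mathbb E[\partial_kg_i\mid\theta_k]$, which lies in $[0,1]$ and has mean at most $q_k$. This gives the upper bound.

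**Step 2: every arm is pulled infinitely often.** Each marginal posterior either converges to the point mass at $\theta_k^*$ or is eventually a fixed Gaussian.

If a set were drawn finitely often, all its marginals would be fixed Gaussians. Its probability of being optimal would stay bounded below, contradicting the conditional Borel–Cantelli lemma.

If an arm $k$ were pulled finitely often, then $\liminf q_k>0$. Indeed, in the limiting law the other coordinates are distinct and $\theta_k$ has full support. So $v_k$ would stay bounded below. But its set is drawn infinitely often, and by (12) the score of the pulled arm tends to zero. This is a contradiction.

Thus $\nu_k\to\infty$ and $\hat\theta_k\to\theta_k^*$ for all $k$.

**Step 3: small scores force large counts.** For an active arm, $q_k\to1$. A flat arm takes a rank of positive weight when it moves just past the nearest active mean and the other arms stay near their means. Hence $q_k\ge\exp(-\nu_k(d_k^2/2+o(1)))$ for flat $k$.

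By (12), if $v_k\le e^{-x}$ in a late round, then
$$\nu_k=\Omega(e^x)\quad(k\text{ active}),\qquad \nu_k\ge\frac{(2-o(1))x}{d_k^2}\quad(k\text{ flat}).\tag{13}$$

**Step 4: flat arms receive few pulls.** Suppose a flat arm $k\in Z_i$ is pulled in a late round $t$, and write $v_k=e^{-x}$. By (12), $x\to\infty$ and
$$q_k\ge e^{-(1+o(1))x}.\tag{14}$$
Every arm of $Z_i$ has score at most that of $k$, so (13) applies throughout $Z_i$. Applied to an active arm, it gives $x\le\ln t+O(1)$.

Let $A<\theta_k^*<A'$ be the neighboring active means in $Z_i$, possibly infinite. Fix a small $\eta>0$, and consider these conditions on the arms of $Z_i$:
$$|\theta_l-\theta_l^*|<\eta\ \ (l\text{ active}),\qquad|\theta_l-\theta_l^*|<d_l+\eta\ \ (l\text{ flat}),\qquad|\theta_k-\theta_k^*|<d_k-\eta.$$
Under them, every arm with true mean at most $A$ stays below $A+\eta<\theta_k$. Every arm with true mean at least $A'$ stays above $A'-\eta>\theta_k$. So the rank of $k$ has weight zero.

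Thus $q_k$ is at most the sum of the failure probabilities of these conditions. By (13) and Gaussian tail bounds, the first two kinds contribute at most $e^{-(1+\eta')x}$ for some $\eta'>0$. By (14), the last condition must fail with probability at least $e^{-(1+o(1))x}$. This forces $\nu_k(d_k-\eta)^2\le(2+o(1))x$. As $\eta$ is arbitrary, at all large times
$$\nu_k\le\frac{(2+o(1))\ln t}{d_k^2}\qquad(k\text{ flat}).\tag{15}$$

**Step 5: the lower bound on the error.** Define the nondecreasing quantities
$$I_j(t)=\min_{\theta\in B_j}\tfrac12\sum_k\nu_k(\theta_k-\theta_k^*)^2.$$
Let $r$ be the distance from $\hat\theta$ to $B_j$ in standardized coordinates. By (3), $r=\sqrt{2I_j(t)}+O(\omega)$.

Gaussian concentration gives $P_t(B_j)\le\exp(-(r-\sqrt N)_+^2/2)$. By monotonicity of the $g_i$ and disjointness of the sets, $B_j$ contains an orthant at its nearest point. The bound $\Pr(\mathcal N(0,1)>x)\ge\varphi(|x|+1)$ then gives $P_t(B_j)\ge(2\pi)^{-N/2}\exp(-(r+\sqrt N)^2/2)$. Hence
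$$\sqrt{-\ln P_t(B_j)}=\sqrt{I_j(t)}+O(\omega).\tag{16}$$

Eventually $e_t=P_t(\bigcup_jB_j)$. If $\alpha<\infty$, evaluate $I_j$ at a minimizer of (2) and use (15). This gives $\min_jI_j(t)\le(\alpha+o(1))\ln t$, so $e_t\ge t^{-\alpha-o(1)}$.

**Step 6: the upper bound on the error.** Fix a large $t$. Call a set *settled* once it has been drawn in at least $t/(20M)$ rounds. Since the first draw is $Z_1$ with probability tending to one, $Z_1$ is settled by time $t/2$.

Among the later half of the rounds that settle a set, some pulled arm has count $\Omega(t)$. In that round all arms of the set have $v_k=O(1/t)$. So (13) holds for a settled set with $x=\ln t-O(1)$.

It follows that a settled rival $Z_i$ has $I_i(t')\ge L_t$ for $t'\in[t/2,t]$, with $L_t$ as follows.

- If $\alpha<\infty$, take $L_t=\beta\ln t$ for any fixed $\beta\in(0,\alpha)$. If the bound failed along a sequence of times, a subsequence of minimizers would converge to a feasible point of (2) with value at most $\beta$.
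- If $\alpha=\infty$, take $L_t=\gamma't$ for a small $\gamma'>0$. With the active coordinates fixed, the piecewise linear function $g_i-g_1-\varepsilon$ is negative and attains its supremum. It is Lipschitz, so every point of $B_i$ moves some active coordinate of $Z_1\cup Z_i$ by at least a fixed amount.

Suppose $I_j(t)\le(1-\eta)L_t$ for some $j$ and a fixed $\eta>0$. By monotonicity and (16), throughout $[t/2,t]$ every settled rival has $P_{t'}(B_i)=o(e_{t'})$. Each of these rounds therefore draws an unsettled set with conditional probability at least $1/2$.

These conditional probabilities sum to at least $t/4$. Yet unsettled sets can be drawn in at most $t/20+M$ rounds in total. By Azuma's inequality such a discrepancy has probability $e^{-\Omega(t)}$, so almost surely it occurs for only finitely many $t$.

Thus $\min_jI_j(t)\ge(1-o(1))L_t$, and (16) completes the proof. ∎

### D. Proof of Corollary 4

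Since $e_t>0$ for every $t$, the claims about $\tau_\delta$ follow from the rates for $e_t$.

Let $G_t$ be the number of repeated draws in round $t$. Each succeeds with probability at least $e_t$. By Borel–Cantelli, $G_t\le1+3\ln t/e_t$ eventually.

In Theorems 2 and 3, the first set is $Z_1$ with probability tending to one, and $G_t$ is then geometric with parameter $e_t$. Each late round has $G_t\ge1/(2e_t)$ with conditional probability at least $1/4$. Almost surely, every late interval $[t/2,t]$ contains such a round. Hence $\max_{t'\le t}G_{t'}=t^{\alpha+o(1)}$. Inverting this with $c=\delta^{-2+o(1)}$ gives the claim. For Theorem 1 only the upper bound on $G_t$ is needed.

Under round-robin sampling, the posterior mass outside any neighborhood of $\theta^*$ is exponentially small, by (6) or by Gaussian tails. So $e_t\le e^{-\Omega(t)}$, and Borel–Cantelli gives $G_t\ge e^{\Omega(t)}$ eventually. Both stopping times are $O(\ln(1/\delta))$. ∎

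### E. Proof of Proposition 5

Draw $\theta^*$ from the prior, and fix a pair of sets with difference $\kappa$. The martingale $\mathbb E_t\kappa$ is bounded in $L^2$, so its conditional increment variances are almost surely summable. In a round that draws this pair, that variance equals $\max_kV_k$. If the pair is drawn infinitely often, (4) and martingale convergence give $\operatorname{Cov}_\infty(\kappa,f_k)=0$ for all $k$.

Fix a set $S$ of arms and integers $n_k\ge1$ for $k\notin S$. Consider the event that exactly the arms in $S$ are pulled infinitely often and the others have these final counts. On this event, the history is equivalent to the full reward sequences of $S$, the first $n_k$ rewards of the other arms, and independent algorithmic randomness. The limiting posterior is therefore the prior conditioned on $(f_k)_{k\in S}$ and reweighted by
$$\exp\sum_{k\notin S}\big(R_kf_k-\tfrac12n_kf_k^2\big),$$
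where $R_k$ is the sum of the first $n_k$ rewards of arm $k$.

The mean of $\kappa$ under this law is real analytic in $R$, with gradient $(\operatorname{Cov}_\infty(\kappa,f_k))_{k\notin S}$. Given $(f_k)_{k\in S}$, the vector $R$ has a density. If the mean is not constant in $R$, its gradient thus vanishes with probability zero.

If the mean is constant, uniqueness of Laplace transforms shows that $\kappa$ is constant given $(f_k)_{k\in S}$. This uses that $\kappa$ is a function of $(f_1,\dots,f_N)$, and it is immediate when $S=[N]$.

There are countably many such events. Almost surely, then, every pair drawn infinitely often has a constant difference under the limiting posterior. Two sets with positive limiting probabilities of being optimal would be drawn together infinitely often, and their difference would take both signs. So one set has limiting probability one, and it is almost surely the true optimal set. ∎
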